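# Online Learning of Demand Response Baselines When Consumers Can Leave

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online learning of baselines in an incentive-based Demand Response (DR) program that consumers are free to leave. Muthirayan and Khargonekar obtained $\mathcal O((\log T)^2)$ regret over $T$ days with a least-squares scheme that is individually rational on average. We show that its regret becomes linear once a consumer can leave after seeing its baseline. We then find the best regret that is possible without underpaying consumers. For Gaussian shocks it is $(2+o(1))\,\Theta\sigma^2\log T$, where $\Theta$ is the aggregate price sensitivity and $\sigma^2$ is the largest shock variance. For regular log-concave shocks, the constant is given by a max-min Kullback-Leibler formula. One mechanism attains these constants, and it meets the Gaussian bound for all shocks of finite variance. It uses no upfront payment and no knowledge of the utilities or shock distributions, and it tolerates any look-ahead up to a given bound $M=o(T)$.

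## I. Introduction

An incentive-based DR program pays consumers for reducing their load below a baseline, which estimates what they would have consumed without the program. The System Operator (SO) does not observe this quantity on the days when it pays. If it estimates the baseline from meter data, consumers have a reason to distort those data.

Muthirayan and Khargonekar [1] posed this as an online learning problem. Their scheme, OL-DRM, perturbs the reward price and fits baselines by least squares. They bound its regret by $\mathcal O((\log T)^2)$ against consumers who look a fixed number of days ahead. The scheme includes an upfront payment computed from each consumer's price sensitivity and look-ahead.

The participation guarantee in [1] averages over all days and all realizations of the estimation error. A consumer, however, sees the baseline it was actually given, and can withdraw if that baseline is too low. The SO then loses the consumers it underestimated and keeps those it overestimated. This raises a question that, to our knowledge, has not been studied: *how much does it cost to learn baselines well enough that consumers stay?*

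**Contribution:** We add the option to leave to the model of [1] and answer this question, including the leading constant.

- We give a mechanism with regret at most $(2+o(1))\Theta\sigma^2\log T$ for all shocks of finite variance. With probability $1-o(1/T)$, participation is rational for every consumer on every day. For log-concave shocks, the mechanism adapts to a constant that depends on the unknown distributions (Theorem 1).
- We prove matching lower bounds (Theorem 2). For myopic consumers they allow arbitrary adaptive, randomized and nonlinear policies.
- We show that OL-DRM has linear regret when consumers can leave (Proposition 1).

The constant also determines whether the SO should explore by small price perturbations or by non-event days. Either can be strictly better, depending on the shock distribution.

### A. Related Works

*Baselines and participation.* Wijaya et al. [2] assess how baseline errors affect participation. Astier and Léautier [3] study rebate contracts under private information and voluntary enrollment, and Shao et al. [4] study participants who learn whether to take part. Self-reporting mechanisms [5] elicit baselines directly. These works do not bound the regret of learning baselines. Online pricing for DR [6] takes baselines as given.

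*Learning with departures.* In Johari and Schmit [7], a user leaves when an action crosses a hidden threshold, and the platform learns across users or from binary feedback. Yang et al. [8] obtain sharp logarithmic regret over repeated visits, each of which ends in abandonment. Safe linear bandits [9] impose a constraint at every stage and have regret $\mathcal O(\sqrt T\log T)$. In our problem a departure is final, and the threshold cannot be identified at the optimal price.

*Techniques.* Learning against non-myopic agents is studied in [10], [11], and we take the use of delay from [11]. Our lower bound uses the change of measure of Lai and Robbins [12], partly in the form given in [13], at an uninformative price as in [14]. Max-min experiment design goes back to Chernoff [15]. A factor of four between fixed and sequential designs also appears in [16]. We use Huber's M-estimators [17] and the Donsker-Varadhan functional.

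**Notation:** We write $L=\log T$ and $x^+=\max(x,0)$. Limits are taken as $T\to\infty$. Implied constants may depend on $c$, the utilities and the shock distributions, but not on the look-aheads. We drop the consumer index $i$ when it is fixed.

## II. Demand Response Formulation

We use the utilities, payments and benchmark of [1].

### A. DR Setting

There are $N$ consumers and $T$ days. The SO buys power at unit cost $c$. Before day $t$, it announces a common price $p_t\in[0,c]$ and a baseline $\hat b^i_t$ for each consumer $i$. We call $(p_t,\hat b^i_t)$ an *offer*. A day with $p_t=0$ is a non-event day.

A *policy* specifies, for each $T$, a possibly randomized rule that maps past observations to offers with integrable baselines. It gives *$M$ days' notice* if the offers for days $t,\dots,t+M$ are announced and binding before day $t$. Every policy gives zero days' notice. There are no entry fees or exit penalties.

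### B. Consumer Model

Consuming $q$ on day $t$ gives consumer $i$ the utility $(a^i+\epsilon^i_t)q-d^iq^2/2$, where $d^i>0$. The consumer pays the retail bill $p_0q$ and receives $p_t(\hat b^i_t-q)$. We assume that the shocks $\epsilon^i_t$ are independent, and identically distributed over days, with mean zero and variance $\sigma_i^2\in(0,\infty)$. Let

$$\theta^i=1/d^i,\qquad b^i=\theta^i(a^i-p_0),\qquad \Theta=\sum_i\theta^i,\qquad \sigma=\max_i\sigma_i .$$

Here $b^i$ is the true mean baseline. The consumption that maximizes the net utility of day $t$ alone is

$$q_t=b+\theta\epsilon_t-\theta p_t. \tag{1}$$

Its expected gain over non-participation is the *surplus*

$$S_t=p_t(\hat b_t-b)+\theta p_t^2/2. \tag{2}$$

*Consumer's decision:* Before day $t$, having seen its offer but not $\epsilon_t$, a consumer may leave permanently. It then consumes $b+\theta\epsilon_s$ on each day $s\ge t$ and receives no DR payment. We denote its first day outside the program by $\tau^i$, with $\tau^i=T+1$ if it never leaves.

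As in [1], consumer $i$ has a look-ahead $m^i$. Its decisions on day $t$ maximize its expected net utility over days $t,\dots,\min(t+m^i,T)$, and it stays when indifferent. It is *myopic* if $m^i=0$.

A *population* specifies the parameters, shock distributions and look-aheads of all consumers. About these, the SO knows only a bound $M\ge\max_i m^i$.

### C. System Operator's Objective

The SO pays for the power consumed and makes the DR payments. With true baselines, the best price is $p^*=c/2$, and the expected daily cost is $\sum_i(cb^i-\theta^ip^{*2})$. The regret $R_T$ is the expected total cost minus $T$ times this amount. We write

$$\delta_t=p_t-p^*,\qquad W=\sum_{t\le T}\delta_t^2,\qquad \Pi^i_T=\mathbb E\sum_{t<\tau^i}p_t(\hat b^i_t-b^i).$$

Thus $W$ is the total price exploration, and $\Pi^i_T$ is the expected overpayment due to baseline errors.

**Definition 1.** For a given population, a policy is

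- *fair* if $\Pi^i_T\ge-o(\log T)$ for all $i$;
- *consistent* if $\mathbb E\sum_{t<\tau^i}p_t|\hat b^i_t-b^i|=o(T)$ for all $i$;
- *admissible* if it is fair and has $R_T\le T^{o(1)}$, both for this population and for every population obtained from it by changing the $a^i,d^i$ and rescaling the shocks.

*Remark 1 (Fairness).* The benchmark is meaningful only if underpayment is excluded. An informed SO could otherwise lower each baseline by $\theta^ip^*/2$, lose nobody, and have regret $-\Theta p^{*2}T/2$. Admissibility also excludes policies tuned to one population, as in [12].

*Remark 2 (Effect of Leaving).* If nobody could leave, one non-event day, used after a delay, would supply an unbiased baseline for the whole program. When consumers can leave, the lower tail of the estimate matters, because an offer at price $p^*$ has $S_t\ge0$ only if $\hat b_t\ge b-\theta p^*/2$. For Gaussian shocks, the average of $s$ non-event days violates this with probability roughly $\exp(-sp^{*2}/8\sigma^2)$. Reducing that to $1/T$ costs $8\Theta\sigma^2\log T$, four times the optimum.

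## III. Online Learning DR Mechanism

Let $Q_t=b-\theta p^*+\theta\epsilon_t$ be the consumption at price $p^*$, and let $\mu$ be its mean. The SO learns $\mu$ without exploring. Since $b=\mu+p^*\theta$, it needs an estimate $\hat\theta$ that is unbiased and that exceeds $\theta/2$ except with probability $o(1/T)$.

The mechanism first obtains a cheap pilot estimate. It spends most of its exploration on certifying that $\theta$ is less than twice the pilot. It then builds an unbiased estimate from further cheap measurements, and stops using them as soon as one falls well below the pilot. During this time it assigns a generous baseline $B$, whose cost it later recovers in small installments.

The parameters are

$$n=\lceil L^6\rceil,\qquad J=\lceil L^{2/3}\rceil,\qquad T_0=2n(J+4)+3(M+1),$$

$$\eta=\max\{L^{-1/10},\sqrt{T_0/T}\},\qquad k=\lceil\log(1/\eta)\rceil,\qquad B=\frac1\eta,\qquad \lambda=\frac{T_0}{T-T_0}.$$

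If $M=o(T)$, then $\eta\to0$, $k\to\infty$, and $k^C\sqrt\eta\to0$ for every $C$. For large $T$ we also have $k\le\log L$ and $\lambda\le2\eta^2$. A *slot* is a run of $2n$ days.

*Measurements.* A measurement of size $w$ is a slot whose prices alternate between $p^*-\delta$ and $p^*+\delta$, where $2n\delta^2=w$. Number its days $1,\dots,2n$. For each consumer, it returns the unique root $Y$ of

$$\sum_{s=1}^n\tanh(q_{2s-1}-q_{2s}-2\delta Y)=0 .$$

*Tests.* A test $\phi$ consists of nonzero perturbations $x_1,\dots,x_r\in[-p^*,p^*]$ and bounded Lipschitz functions $g_{il}$, for $i\le N$ and $l\le r$. The function $g_{il}$ is nondecreasing if $x_l>0$ and nonincreasing if $x_l<0$. The size of the test is $|\phi|=\sum_l x_l^2$.

Fix an enumeration of the tests in which each $x_l/p^*$ is rational and each $g_{il}$ is piecewise linear with finitely many rational vertices. Let $\Phi_k$ contain those among the first $k$ for which $r\le k$, $|x_l|\ge1/k$, $|g_{il}|\le\log k$, and each $g_{il}$ is $k$-Lipschitz.

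---

**Algorithm 1: Exit-Safe DR Mechanism (ES-DRM)**

On days $1,\dots,T_0$, assign the baseline $B$ to everyone and run Steps 1–3. After each of these steps, hold the price at $p^*$ for $M+1$ days.

**Step 1 (Pilot).** Hold the price at $p^*$ for one slot. Let $\hat{\mathbb E}_i$ denote the empirical average over the consumption $q$ of consumer $i$ in this slot. Then make $J+1$ measurements of size $L^{1/4}$, with results $Y^i_0,\dots,Y^i_J$.

**Step 2 (Test).** For $\phi\in\Phi_k$, let $h_{il}=\hat{\mathbb E}_i\,e^{g_{il}(q)}+kL^{-2}$ and

$$\hat I(\phi)=\min_i\frac1{|\phi|}\sum_l\Big(\hat{\mathbb E}_i\,g_{il}(q+Y^i_0x_l)-\log h_{il}\Big).$$

Take the first maximizer $\phi$, with value $\hat I$. If $\hat I<1/k$, hold the price at $p^*$ for one slot and certify nobody. Otherwise, post the cycle of prices $p^*+x_1,\dots,p^*+x_r$ exactly

$$\nu=\big\lceil(1+1/k)L/(\hat I\,|\phi|)\big\rceil$$

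times. Complete the slot with the constant price that makes its average price $p^*$. Let $U^i=2Y^i_0-\sqrt\eta$. *Certify* consumer $i$ if

$$\Lambda^i=\sum_t\Big(g_{il(t)}(q^i_t+U^ix_{l(t)})-\log h_{il(t)}\Big)\ge L+\log L .$$

The sum is over the $\nu r$ test days, and $l(t)$ is the position of day $t$ in the cycle.

**Step 3 (Estimate).** If $i$ is not certified, let $K^i=0$. Otherwise, let $K^i$ be the first $j\in\{1,\dots,J\}$ with $Y^i_j<Y^i_0-2\eta$, or $J$ if there is none. If some $K^i<J$, make a measurement of size $L^2$, with results $Y^i_*$. If not, hold the price at $p^*$ for one slot. Set

$$\hat\theta^i=\frac1J\sum_{j=1}^{K^i}Y^i_j+\Big(1-\frac{K^i}J\Big)Y^i_* .$$

**Step 4 (Settle).** For $t>T_0$, set $p_t=p^*$. For each consumer, let $\tilde\mu=\hat{\mathbb E}\max\{-L,\min(q,L)\}$, and let $\bar q_t$ be its average consumption on days $T_0-M,\dots,t-M-1$. Let $\hat\mu_t$ be the point of $[\tilde\mu-2\eta,\tilde\mu+2\eta]$ nearest to $\bar q_t$. Assign

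$$\hat b_t=\beta_t-\lambda(B-\beta_t),\qquad\text{where }\beta_t=\hat\mu_t+p^*\hat\theta .$$

---

The offer for day $t$ uses data only up to day $t-M-1$, so ES-DRM announces it with $M$ days' notice. The test takes $\nu r\le k+2k^3L$ days. For large $T$, therefore, it fits in half a slot and all prices lie in $[0,c]$. For smaller $T$, any policy may be used. Missing observations are recorded as zero.

**Definition 2.** Let $D_i(x)=\mathrm{KL}(\epsilon^i+x\,\|\,\epsilon^i)$ be the Kullback-Leibler divergence of the shifted shock law from the original one. For a set $\mathcal P\subseteq[-p^*,p^*]$ containing a nonzero point, let

$$\Gamma(\mathcal P)=\sup_{r\ge1}\ \sup_{x_1,\dots,x_r\in\mathcal P\setminus\{0\}}\ \min_i\frac{\sum_lD_i(x_l)}{\sum_lx_l^2},$$

and let $\Gamma=\Gamma([-p^*,p^*])$. The shocks are *regular* if each $D_i(x)/x^2$ extends to a finite continuous function on $\mathbb R$.

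For one consumer, $\Gamma=\sup_{0<|x|\le p^*}D(x)/x^2$. Gaussian shocks are regular and have $\Gamma=1/(2\sigma^2)$.

**Theorem 1.** *Let $M=o(T)$. For every population with look-aheads at most $M$, ES-DRM has the following properties.*

*(i) With probability $1-o(1/T)$, we have $S^i_t\ge0$ for all $i$ and $t$, and nobody leaves.*

*(ii) It is consistent, and $|\Pi^i_T|=\mathcal O((\log T)^{1/10})$ for all $i$.*

*(iii) $\limsup R_T/\log T\le2\Theta\sigma^2$.*

*(iv) If all shocks have log-concave densities, then $\limsup R_T/\log T\le\Theta/\Gamma$.*

In particular, ES-DRM is admissible. The next result shows that these constants cannot be improved.

**Theorem 2.** *Consider an admissible policy that gives at least $\max_i m^i$ days' notice. (For myopic consumers, every policy gives such notice.) Then $R_T\ge\Theta\,\mathbb EW-o(\log T)$, and the following hold.*

*(a) If the shocks are Gaussian, then $\liminf\mathbb EW/\log T\ge2\sigma^2$.*

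*(b) If the shocks are regular, the policy is consistent, and $\delta_t\in\mathcal P$ for all $t$, then $\liminf\mathbb EW/\log T\ge1/\Gamma(\mathcal P)$.*

Thus, for regular log-concave shocks, ES-DRM has $R_T/\log T\to\Theta/\Gamma$ for all look-aheads up to $M$. No consistent admissible policy does better, even if it only has to serve myopic consumers.

**Proposition 1.** *Let the consumers be myopic with Gaussian shocks. Fix a deterministic sequence of positive prices with $p_1\ne p_2$, and fix the baselines of the first two days. From day 3 on, assign the least-squares intercept of past consumption on price. Then $R_T=\Omega(T)$. This includes OL-DRM, whose upfront payment is zero for myopic consumers.*

The prices of OL-DRM have bounded $W$. By Theorem 2(a), no other choice of baselines makes them admissible either.

*Remark 3 (Small Perturbations or Non-Event Days).* The comparison of regression with averaging in [1] has an exact counterpart here. Take $N=1$ and consistent admissible policies.

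- For Laplace shocks of scale $s$, we have $D(x)=|x|/s+e^{-|x|/s}-1$. The supremum in $\Gamma$ is approached as $x\to0$, and the optimal constant is $\theta\sigma^2$. Let $y=p^*/s$. A policy that uses only the prices $0$ and $p^*$ is worse by a factor of at least $y^2/(2(y+e^{-y}-1))>\max(1,y/2)$.
- For the density proportional to $e^{-x^4}$, we have $D(x)=6\sigma^2x^2+x^4$. Now non-event days attain $\Gamma$, and every policy confined to $|\delta_t|\le\rho<p^*$ is strictly suboptimal.
- For Gaussian shocks, all perturbation sizes give the same information per unit of cost.

## IV. Regret Analysis

We first describe how consumers respond to a policy that gives notice.

**Lemma 1.** *Suppose that the policy gives at least $m$ days' notice. A consumer with look-ahead $m$ follows (1) while enrolled. It leaves on the first day $t$ such that*

$$\sum_{s=t}^{t'}S_s<0\quad\text{for all } t'\in[t,\min(t+m,T)]. \tag{3}$$

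*Any $\tau$ defined by this rule satisfies $\sum_{s=t}^{\tau-1}S_s\ge0$ for all $t\le\tau$.*

*Proof.* The offers in the consumer's window are already fixed. Its consumption on a day of the window thus affects only that day's term of its objective, which gives (1). The decision to stay on day $s$ precedes $\epsilon_s$. Hence a plan that stays on day $t$ is worth a weighted average of the partial sums in (3), and each of these sums is attainable. This gives the rule.

The last claim follows by backward induction from the empty sum at $t=\tau$. For $t<\tau$, choose $t'$ in the window with $\sum_{s=t}^{t'}S_s\ge0$. If $t'<\tau$, add the nonnegative sum from $t'+1$ to $\tau-1$. If $t'\ge\tau$, subtract $\sum_{s=\tau}^{t'}S_s$, which is negative by (3). ∎

**Lemma 2.** *If all enrolled consumers follow (1), then $R_T=X_T+\sum_i\Pi^i_T$, where*

$$X_T=\sum_i\theta^i\,\mathbb E\Big[\sum_{t<\tau^i}\delta_t^2+p^{*2}(T+1-\tau^i)\Big].$$

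*For prices in $[0,c]$, we have $X_T\ge\Theta\,\mathbb EW$.*

*Proof.* Given the offer, an enrolled consumer costs $c(b-\theta p_t)+p_t(\hat b_t-b+\theta p_t)$ in expectation. This exceeds $cb-\theta p^{*2}$ by $\theta\delta_t^2+p_t(\hat b_t-b)$. A consumer who has left costs $cb$. The inequality follows from $|\delta_t|\le p^*$. ∎

### A. Upper Bound

We begin with the two building blocks of the mechanism.

**Lemma 3.** *Under (1), there is a constant $c_0>0$ such that, for large $T$, a measurement of size $w\in[1,L^2]$ satisfies $\mathbb EY=\theta$, $\mathbb E(Y-\theta)^2=\mathcal O(L^{12})$, and*

$$\mathbb P(|Y-\theta|\ge x)\le2e^{-c_0wx^2}\qquad\text{for }0<x\le\sqrt L .$$

*Proof.* The variables $\xi_s=\theta(\epsilon_{2s-1}-\epsilon_{2s})$ are independent and symmetric. The quantity $2\delta(Y-\theta)$ is the root of $u\mapsto\sum_s\tanh(\xi_s-u)$. It is an odd function of $(\xi_s)$ and is at most $\max_s|\xi_s|$ in absolute value. This proves the first two claims.

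The function $f(u)=-\mathbb E\tanh(\xi_1-u)$ vanishes at zero and has a continuous positive derivative. So $f(u)\ge\sqrt{c_0}\,u$ on $[0,1]$ for some $c_0>0$. For $u=2\delta x\le1$, Hoeffding's inequality gives

$$\mathbb P(Y-\theta\ge x)=\mathbb P\Big(\sum_s\tanh(\xi_s-u)\ge0\Big)\le e^{-nf(u)^2/2}\le e^{-c_0wx^2}.$$

The other tail follows by symmetry. ∎

The quantity that $\hat I(\phi)$ estimates is

$$I(\phi)=\min_i\frac1{|\phi|}\sum_l\Big(\mathbb E\,g_{il}(Q^i+\theta^ix_l)-\log\mathbb E\,e^{g_{il}(Q^i)}\Big). \tag{4}$$

Let $I^*$ be its supremum over all tests. The enumerated tests approximate the $g_{il}$ of any test uniformly and its $x_l$ arbitrarily closely. Hence $\max_{\Phi_k}I\to I^*$.

**Lemma 4.** *We have $I^*\ge1/(2\sigma^2)$. For log-concave shocks, $I^*\ge\Gamma$.*

*Proof.* Let $\psi$ clip its argument to $[-H,H]$. Take one perturbation $x>0$ and $g_i(q)=x\,\psi((q-\mu^i)/\theta^i)/\sigma_i^2$. As $x\to0$, the summand in (4) equals

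$$\frac x{\sigma_i^2}\mathbb E[\psi(\epsilon^i+x)-\psi(\epsilon^i)]-\frac{x^2}{2\sigma_i^4}\operatorname{Var}\psi(\epsilon^i)+\mathcal O(x^3).$$

The expectation is at least $x\,\mathbb P(|\epsilon^i|\le H-x)$, and the variance is at most $\sigma_i^2$. Divide by $x^2$, let $x\to0$, and then let $H\to\infty$. This proves the first claim.

Now fix $x_1,\dots,x_r$, and suppose that $Q^i$ has a log-concave density $f$. The ratio $\rho(q)=f(q-\theta^ix_l)/f(q)\in[0,\infty]$ is monotone in the direction required of $g_{il}$. We extend it monotonically where both densities vanish. Let $\rho_H$ be $\rho$ clipped to $[1/H,H]$. Then $\mathbb E\rho_H(Q^i)\le1+1/H$. By monotone convergence of the positive and negative parts,

$$\mathbb E\log\rho_H(Q^i+\theta^ix_l)\to D_i(x_l)\qquad\text{as }H\to\infty .$$

Finally, $\log\rho_H$ is an almost everywhere limit of uniformly bounded monotone Lipschitz functions. Taking these as $g_{il}$ gives $I^*\ge\min_i\sum_lD_i(x_l)/\sum_lx_l^2$. ∎

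For the rest of this subsection, we run ES-DRM with $T$ large. Then $B\ge\max_ib^i$, so by Lemma 1 everyone stays through day $T_0$ and follows (1).

We define $Y_*$ on every sample path as the value that the measurement in Step 3 would return on the shocks of its slot. We also define the quantities of Step 4 for all $T_0<t\le T$ by using $Q_s$ in place of $q_s$. They agree with the actual ones until the consumer leaves.

Let $\mathcal D$ be the event that, for all $i$, the empirical distribution function of the first slot is uniformly within $L^{-2}$ of that of $Q^i$. For $s$ independent samples, a uniform deviation larger than $x$ has probability at most $2e^{-2sx^2}$ [18]. So $\mathbb P(\mathcal D^c)\le2Ne^{-4L^2}$. On $\mathcal D$, integration by parts gives

$$|\hat{\mathbb E}_if(q)-\mathbb Ef(Q^i)|\le(\sup f-\inf f)L^{-2} \tag{5}$$

simultaneously for all bounded continuous monotone $f$. We use three more events.

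- The *typical* event $\mathcal T$: $\mathcal D$ holds, and $|Y^i_j-\theta^i|\le\eta$ for all $i$ and $0\le j\le J$.
- The *good* event $\mathcal G$: $\mathcal D$ holds, $|Y^i_j-\theta^i|\le\sqrt L$ for all $i,j$, and $|Y^i_*-\theta^i|\le\eta$ for all $i$.
- The *error* event $\mathcal E$: some consumer $i$ is certified although $\theta^i\ge U^i$.

Lemma 3 and $\eta\ge L^{-1/10}$ give

$$\mathbb P(\mathcal T^c)\le e^{-\Omega(L^{1/20})},\qquad\mathbb P(\mathcal G^c)\le e^{-\Omega(L^{5/4})}. \tag{6}$$

Next, we bound the error probability and the cost of the test.

**Lemma 5.** *(a) $\mathbb P(\mathcal E\cap\mathcal D)\le N/(TL)$.*

*(b) With probability $1-o(L^{-3})$, the event $\mathcal T$ holds and $K^i=J$ for all $i$.*

*(c) $\mathbb EW\le L/I^*+o(L)$.*

*Proof.* Condition on the data of Step 1. On a test day,

$$q_t+Ux_l=Q_t+(U-\theta)x_l .$$

(a) If $\theta\ge U$, monotonicity gives $g_{il}(q_t+Ux_l)\le g_{il}(Q_t)$. On $\mathcal D$, (5) gives $h_{il}\ge\mathbb Ee^{g_{il}(Q)}$. Hence the conditional mean of $e^\Lambda$ is at most one. Markov's inequality and a union bound over consumers prove (a).

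(b) On $\mathcal T$, we have $Y_0=\theta+\mathcal O(\eta)$ and $U-\theta=\theta+\mathcal O(\sqrt\eta)$. By (5) and the bounds defining $\Phi_k$, the three quantities

$$\hat{\mathbb E}_i\,g_{il}(q+Y_0x_l),\qquad\mathbb E\,g_{il}(Q+\theta x_l),\qquad\mathbb E\,g_{il}(Q+(U-\theta)x_l)$$

differ by $\mathcal O(k\sqrt\eta)$. Also, $0\le\log h_{il}-\log\mathbb Ee^{g_{il}(Q)}\le2k^2L^{-2}$. Since $|\phi|\ge r/k^2$, we obtain $|\hat I(\phi)-I(\phi)|=\mathcal O(k^3\sqrt\eta)$ uniformly on $\Phi_k$. Thus

$$\hat I\ge\max_{\Phi_k}I-o(1)\ge1/k, \tag{7}$$

and the test is run. For each consumer, the conditional mean of $\Lambda$ is at least

$$\nu|\phi|\big(\hat I-\mathcal O(k^3\sqrt\eta)\big)\ge\Big(1+\frac1k\Big)\big(1-\mathcal O(k^4\sqrt\eta)\big)L\ge\Big(1+\frac1{2k}\Big)L .$$

The sum $\Lambda$ has $\mathcal O(k^3L)$ conditionally independent terms, each with range at most $2\log k$. By Hoeffding's inequality, it falls below $L+\log L$ with probability $e^{-\Omega(L/k^7)}=o(L^{-3})$. On $\mathcal T$, no $Y_j$ is below $Y_0-2\eta$, so every certified consumer has $K=J$. With (6), this proves (b).

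(c) Step 1 contributes $(J+1)L^{1/4}=o(L)$ to $W$. The test days contribute $\nu|\phi|\le(1+1/k)L/\hat I+kp^{*2}$. This is at most $L/I^*+o(L)$ on $\mathcal T$ by (7), and it is $\mathcal O(kL)$ whenever the test is run. The rest of that slot contributes at most $(\nu rp^*)^2/n=o(1)$. By (b), Step 3 contributes $L^2\cdot o(L^{-3})$ in expectation. Adding these terms and using (6) proves (c). ∎

The stopping rule in Step 3 turns the certificate into a safe estimate without introducing bias.

**Lemma 6.** *We have $\mathbb E\hat\theta=\theta$. On $\mathcal G\setminus\mathcal E$, we have $\hat\theta\ge\theta/2+\sqrt\eta/2-3\eta$.*

*Proof.* Write

$$\hat\theta-\theta=\frac1J\sum_{j=1}^J\mathbf 1\{K\ge j\}(Y_j-\theta)+\Big(1-\frac KJ\Big)(Y_*-\theta).$$

Certification does not use measurements $1,\dots,J$. The event $\{K\ge j\}$ depends only on certification and on $Y_0,\dots,Y_{j-1}$, so it is independent of $Y_j$. Likewise, $K$ is independent of $Y_*$. Every term therefore has mean zero by Lemma 3.

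Let $v=\theta/2+\sqrt\eta/2-2\eta$. On $\mathcal G$, we have $Y_*\ge\theta-\eta\ge v$ for large $T$, which settles the case $K=0$. If $K\ge1$ and $\mathcal E$ fails, then $\theta<U$, that is, $Y_0-2\eta>v$. Hence $Y_j\ge v$ for $1\le j<K$. The one remaining measurement has $Y_K\ge\theta-\sqrt L\ge v-\sqrt L$ and weight $1/J$. Thus $\hat\theta\ge v-\sqrt L/J\ge v-\eta$. ∎

*Proof of Theorem 1.* On $\mathcal D$, (5) gives $|\tilde\mu-\mu|\le2/L+\mathbb EQ^2/L\le\eta$. Therefore

$$|\hat\mu_t-\mu|\le3\eta,\qquad|\hat\mu_t-\bar q_t|\le(|\bar q_t-\mu|-\eta)^+. \tag{8}$$

By Lemma 3, the second moments of $\hat\theta$, $\hat\mu_t$, $\bar q_t$ and $\hat b_t$ are bounded by a power of $L$. By (6) and the Cauchy-Schwarz inequality, $\mathcal G^c$ contributes $o(1)$ to each expected sum below.

**Individual rationality:** On $\mathcal G\setminus\mathcal E$, Lemma 6, (8) and $\lambda B\le2\eta$ give, for all $t>T_0$,

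$$\hat b_t\ge\mu+p^*\theta/2+p^*\sqrt\eta/2-\mathcal O(\eta)\ge b-\theta p^*/2 .$$

So $S_t\ge0$ on every day, and nobody leaves. Lemma 5(a) and (6) now prove (i).

**Overpayment:** The prices of the first $T_0$ days sum to $p^*T_0$, and $\lambda(T-T_0)=T_0$. The terms in $B$ therefore cancel:

$$\sum_{t\le T}p_t(\hat b_t-b)=p^*(1+\lambda)\sum_{t>T_0}(\beta_t-b). \tag{9}$$

Since $\hat\theta$ and $\bar q_t$ are unbiased, $\mathbb E[\beta_t-b]=\mathbb E[\hat\mu_t-\bar q_t]$.

Consider a random walk $\Sigma_s$ started at zero, with i.i.d. steps of mean $-\eta$ and finite variance $V$. Spitzer's identity [19] and Kingman's bound [20] state that

$$\sum_{s\ge1}\frac{\mathbb E\Sigma_s^+}s=\mathbb E\sup_{s\ge0}\Sigma_s\le\frac V{2\eta}.$$

The variable $\bar q_t$ averages $t-T_0$ independent copies of $Q$. Using the steps $\pm(Q-\mu)-\eta$, we get

$$\sum_{t>T_0}\mathbb E(|\bar q_t-\mu|-\eta)^+\le\operatorname{Var}(Q)/\eta .$$

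By (8), the expectation of (9) is $\mathcal O(1/\eta)=\mathcal O(L^{1/10})$ in absolute value.

To obtain $\Pi_T$, we remove the terms with $t\ge\tau$. Within $\mathcal G$, such terms occur only on $\mathcal E$, and each is $\mathcal O(\sqrt L)$. By Lemma 5(a), their expected total is $o(1)$. This proves the bound on $|\Pi_T|$.

**Consistency:** The first $T_0$ days contribute $\mathcal O(T_0B)=\mathcal O(\eta T)$. We have $|\hat\theta-\theta|\le\eta$ on the event of Lemma 5(b), and $|\hat\theta-\theta|\le\sqrt L$ on $\mathcal G$. With (8), this gives $\mathbb E|\hat b_t-b|=o(1)$ uniformly in $t>T_0$, which completes (ii).

**Regret:** By (i), departures contribute $o(1)$ to $X_T$. Lemma 2, (ii) and Lemma 5(c) give $R_T\le\Theta L/I^*+o(L)$. Lemma 4 then gives (iii) and (iv). ∎

### B. Lower Bounds

Fix a policy as in Theorem 2 and a consumer $i$. For $z>0$, the *$z$-twin* of this consumer has the same look-ahead and

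$$\theta^z=(1+z)\theta,\qquad b^z=b+z\theta p^*,\qquad\epsilon^z_t=\epsilon_t/(1+z).$$

Its consumption and surplus are

$$q^z_t=b+\theta(\epsilon_t-z\delta_t)-\theta p_t,\qquad S^z_t=S_t-\tfrac12z\theta(p^{*2}-\delta_t^2)\le S_t. \tag{10}$$

The twin cannot be distinguished from consumer $i$ at price $p^*$, but it needs a higher baseline to stay.

Let $\mathbb P^z$ be the law of the program with the twin in place of consumer $i$. Let $\tau^z$ be the time obtained by applying (3) to $S^z$. It is a function of the announced offers, so it is also defined under the original law $\mathbb P$. Let $\mathcal F^z$ be the history just before the decisions to leave on day $\tau^z$, or the whole history if $\tau^z=T+1$.

**Lemma 7.** *Under $\mathbb P$, we have $\tau^z\le\tau$ and $\sum_{t<\tau^z}S^z_t\ge0$. On $\mathcal F^z$,*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^z)=\mathbb E\sum_{t<\tau^z}D_i(z\delta_t).$$

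*For fixed $\gamma\in(0,1)$, the event $\mathcal A^z=\{\tau^z\le(1-\gamma)T+1\}$ has $\mathbb P^z(\mathcal A^z)\le T^{-1+o(1)}$.*

*Proof.* The first two claims follow from (10) and Lemma 1. Before $\tau^z$, both the consumer and its twin are enrolled. The policy and the other consumers have the same conditional laws under $\mathbb P$ and $\mathbb P^z$. The only difference is the shift $z\delta_t$ in (10), so the chain rule gives the divergence.

Admissibility and Lemma 2 give $X_T\le T^{o(1)}$ for the twin's population. In that population, $X_T\ge\theta^zp^{*2}\gamma T\,\mathbb P^z(\mathcal A^z)$. ∎

*Proof of Theorem 2.* Fairness and Lemma 2 give $R_T\ge\Theta\,\mathbb EW-o(L)$. Together with $R_T\le T^{o(1)}$, they also give $\mathbb EW\le T^{o(1)}$ and $\Pi^i_T\le T^{o(1)}$. In particular, $\mathbb E\sum_t|\delta_t|\le\sqrt{T\,\mathbb EW}=o(T)$.

**Part (a):** The policy need not be consistent, so it may be generous on some sample paths and not on others. We use a different twin for each level of generosity.

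Take $i$ with $\sigma_i=\sigma$. It suffices to consider a subsequence of horizons along which $\mathbb EW=\mathcal O(L)$. Let

$$Z=\frac2{\theta p^{*2}T}\sum_{t<\tau}S_t .$$

Lemma 1 gives $Z\ge0$. Equation (2) and the bounds above give $\mathbb EZ\le1+o(1)$.

Fix $\gamma\in(0,1/2)$ and $z>0$. On $\mathcal F^z$, the log-likelihood ratio of $\mathbb P$ to $\mathbb P^z$ is

$$\ell=\frac z{\sigma^2}\sum_{t<\tau^z}\delta_t\epsilon_t+\frac{z^2}{2\sigma^2}\sum_{t<\tau^z}\delta_t^2 .$$

By Lemma 7,

$$\mathbb P\big(\mathcal A^z,\ \ell\le(1-\gamma)L\big)\le T^{1-\gamma}\,\mathbb P^z(\mathcal A^z)\to0 .$$

The first term of $\ell$ is a stopped martingale with second moment $\mathcal O(L)$, so it is $o(L)$ in probability. Hence, with probability tending to one,

$$\mathcal A^z\ \text{ implies }\ W\ge2\sigma^2(1-2\gamma)L/z^2. \tag{11}$$

If $\mathcal A^z$ fails, then Lemma 1, Lemma 7 and (10) give

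$$\sum_{t<\tau}S_t\ \ge\sum_{t<\tau^z}S_t\ \ge\ \tfrac12z\theta\big((1-\gamma)p^{*2}T-W\big).$$

With probability tending to one, $W\le\gamma p^{*2}T$. In that case, $Z<(1-2\gamma)z$ implies $\mathcal A^z$.

Apply this and (11) to the finitely many values $z=j\gamma/(1-2\gamma)$, for $1\le j\le\lceil\gamma^{-2}\rceil$. If $Z<1/\gamma$, one of them has $Z<j\gamma\le Z+\gamma$. So, with probability tending to one,

$$W\ge2\sigma^2(1-2\gamma)^3L\,\big[(Z+\gamma)^{-2}-\gamma^2\big].$$

This also holds for $Z\ge1/\gamma$, where the right side is negative. The bracket is bounded, convex and decreasing in $Z\ge0$. Jensen's inequality gives

$$\liminf\mathbb EW/L\ge2\sigma^2(1-2\gamma)^3\big[(1+\gamma)^{-2}-\gamma^2\big].$$

Letting $\gamma\to0$ proves (a).

**Part (b):** Fix any $i$ and any $z>1$, and take $\gamma=1/2$. By (2) and (10),

$$S^z_t\le p_t|\hat b_t-b|+\mathcal O(|\delta_t|)-\tfrac12(z-1)\theta p^{*2}.$$

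Sum this over $t<\tau^z$. The left side is nonnegative and $\tau^z\le\tau$, so consistency gives $\mathbb E\tau^z=o(T)$. Thus $\mathbb P(\mathcal A^z)\to1$. Lemma 7 and the data-processing inequality give

$$\mathbb E\sum_{t\le T}D_i(z\delta_t)\ge\mathbb P(\mathcal A^z)\log\frac1{\mathbb P^z(\mathcal A^z)}-\log2\ge(1-o(1))L. \tag{12}$$

By regularity, $D_i(zx)\le D_i(x)+\omega(z)x^2$ for all $i$ and $|x|\le p^*$, where $\omega(z)\to0$ as $z\downarrow1$. Moreover,

$$\min_i\mathbb E\sum_{t\le T}D_i(\delta_t)\le\Gamma(\mathcal P)\,\mathbb EW .$$

To see this, concatenate independent copies of $(\delta_1,\dots,\delta_T)$, delete the zeros, and apply Definition 2 and the law of large numbers. Since (12) holds for every $i$, we obtain $(\Gamma(\mathcal P)+\omega(z))\,\mathbb EW\ge(1-o(1))L$. Letting $T\to\infty$ and then $z\downarrow1$ proves (b). ∎

*Proof of Proposition 1.* Define the intercepts $\hat b_t$, $t\ge3$, from (1) as if the consumer never left. They are jointly Gaussian with mean $b$. Since $\hat b_3$ is nondegenerate, $\mathbb P(\tau\le3)$ is a positive constant. Hence $X_T=\Omega(T)$.

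It remains to show that underpayment does not offset this loss. For $3\le s\le t$, the difference $\hat b_s-\hat b_t$ is a linear statistic of the first $t-1$ observations, with mean zero for every intercept and slope. It is therefore uncorrelated with the least-squares estimate $\hat b_t$. By joint normality, the vector of these differences is independent of $\hat b_t$.

Given the differences, $\mathbf 1\{\tau>t\}$ is nondecreasing in $\hat b_t$. Thus $\mathbb E[(\hat b_t-b)\mathbf 1\{\tau>t\}]\ge0$ for $t\ge3$, and $\Pi_T\ge-\mathcal O(1)$. Lemma 2 completes the proof. ∎

## V. Conclusion

When consumers can leave a DR program, an unbiased baseline is not enough. The SO must also rule out that each consumer is twice as price-sensitive as it appears. For regular log-concave shocks, this costs $(\Theta/\Gamma+o(1))\log T$, which is $(2+o(1))\Theta\sigma^2\log T$ in the Gaussian case. A single mechanism pays no more than this, and its leading term does not depend on the look-ahead.

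The results are asymptotic and assume a known horizon. The parameters of ES-DRM were chosen to simplify the proofs, and its lower-order terms are large at practical horizons. For forward-looking consumers, the lower bound assumes notice. Whether an SO that knows no consumer is myopic can do better without giving notice remains open.
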